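\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\def \R {\mathbb{R}}
\def \Rd {\mathbb{R}^d}
\def \B {\mathbb{B}}
\def \Sp {\mathbb{S}}
\def \id {\mathrm{id}}
\def \Diff {\mathrm{Diff}}
\def \jx {\langle x\rangle}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Exact Bayes Updates by Uniformly Admissible Control Inputs: the Log-Sobolev Criterion and Its Topological Obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each sampling time, the feedback particle filter looks for an invertible map $x\mapsto x+v(x)$ that carries the prior onto the posterior. We call the control input $v$ uniformly admissible if the inverse Jacobian of this map and its derivatives of every positive order are bounded. We consider densities on $\Rd$ whose logarithms have bounded derivatives of every order at least two. For $d\neq4,5$, we prove that such a density can be reached from the Gaussian by a uniformly admissible input if and only if it satisfies a logarithmic Sobolev inequality. No convexity is assumed. For $d=4$ this statement is equivalent to the smooth four-dimensional Schoenflies conjecture, and for $d=5$ to the smooth four-dimensional Poincar\'e conjecture. We then show that the input can always be chosen to depend continuously on the density, with uniform bounds, if and only if $d\leq3$. As a corollary, for $d\neq5$ a positive density with Lipschitz log-gradient is a bi-Lipschitz image of the Gaussian on $\Rd$ exactly when it satisfies a logarithmic Sobolev inequality. Our bounds depend on $d$ and are not explicit.
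\end{abstract}

\section{Introduction}

The object of nonlinear filtering is the conditional law of a hidden state in $\Rd$ given noisy observations. A conventional particle filter represents this law by weighted samples, and its weights tend to degenerate. The feedback particle filter (FPF) \cite{YMM,YLMM} keeps the weights equal and moves the particles instead, see the survey \cite{TM}. When an observation arrives, the particle at $x$ is sent to $x+v(x)$. The control input $v$ is meant to minimize a divergence between the posterior and the law of the moved particles. It is sought among the \emph{admissible} inputs, which are regular and make the Jacobian $I+Dv$ invertible.

Luo \cite{Luo} showed that the Euler-Lagrange equation of this problem is the same for every $f$-divergence. Expanding it in the time step gives linear equations for the gain and the drift. These are studied in \cite{Luo} under a Poincar\'e inequality and bounds on the derivatives of the log-density, and in \cite{LMMR,PRS} under related assumptions. The expansion presupposes that the nonlinear equation has an admissible solution.

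In this paper we study the well-posedness of that nonlinear equation, for one Bayes step of arbitrary size. We keep the derivative bounds of \cite{Luo}, and we require admissibility to hold uniformly in $x$ (Definition \ref{def-adm}). Uniqueness is known to fail for $d\geq2$, because a solution can be composed with a map that preserves the prior, see for instance \cite{AS}. This leaves two questions.

The first is existence. For $d\neq4,5$ and a prior satisfying a logarithmic Sobolev inequality (LSI), we show that a uniformly admissible solution exists if and only if the posterior satisfies an LSI as well (Theorem \ref{thm-exist} and Corollary \ref{cor-bayes}). The two excluded dimensions are not a defect of the proof. Even for a Gaussian prior and one scalar sensor with Gaussian noise, the criterion is equivalent to the smooth Schoenflies conjecture when $d=4$, and to the smooth four-dimensional Poincar\'e conjecture when $d=5$ (Theorem \ref{thm-45}).

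The second is whether some rule selects a solution that depends continuously on the data and obeys uniform bounds. Such a rule exists for $d\leq3$. For every $d\geq4$ there is a compact family of posteriors on which uniformly bounded solutions exist but cannot be chosen continuously (Theorem \ref{thm-cont}). This applies to every selection rule, including optimal transport.

Earlier constructions of Lipschitz transport maps on $\Rd$ give sufficient conditions based on convexity. They cover strongly log-concave targets \cite{Ca,KM}, their log-Lipschitz perturbations \cite{FMS,Gw}, and potentials that are convex at large distances \cite{CE,CP}. Many of these bounds are explicit and dimension-free, which ours are not. On the other hand, our condition is necessary as well as sufficient. It allows, for example, a planar density $e^{-V}$ with
\[
V=r^2\big(2+\cos(\theta-10\log r)\big)+\mathrm{const},\qquad r\geq1,
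\]
in polar coordinates. This potential is not eventually monotone along any ray.

The topological ideas have antecedents in stability theory. Wilson \cite{Wi} proved that level sets of Lyapunov functions are homotopy spheres, and Gr\"une, Sontag and Wirth \cite{GSW} used this to straighten such functions. Kvalheim and Sontag \cite{KS} tied the five-dimensional linearization problem to the smooth Poincar\'e conjecture. Kvalheim \cite{Kv} related spaces of Lyapunov functions to the space of embedded discs. The coordinate changes in those works are not required to have bounded derivatives or to transport a measure. Our main task is to obtain bounds that hold on infinitely many scales at once, both for the inputs and for the counterexamples.

Section II fixes the setting. Section III treats existence, and Section IV treats continuous dependence. Two technical proofs and the results quoted from differential topology are in the Appendix.

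\section{Preliminaries}

We write $\gamma$ for the standard Gaussian density on $\Rd$, $\B$ for the closed unit ball, $\Sp^{d-1}$ for its boundary, and $\jx=(1+|x|^2)^{1/2}$. A \emph{smooth ball} is a compact smooth submanifold of $\Rd$ diffeomorphic to $\B$. The image of a density $p$ under a map $T$ is $T_\#p$.

Let $p$ be the prior at a sampling time, and let $p^*\propto p\,p_{Y|X}(y|\cdot)$ be the posterior. If $T=\id+v$ is a diffeomorphism, then
\[
D_f(p^*\|T_\#p)=\int f(\xi)\,p\,dx,\qquad
\xi=\frac{(p^*\circ T)\,|\det DT|}{p}.
\]
The Euler-Lagrange equation in \cite[Section III-A]{Luo} is $\nabla\xi=0$. Since $\int\xi p\,dx=1$, it is equivalent to
\begin{equation}\label{eqn-exact}
(p^*\circ T)\,|\det DT|=p,
\end{equation}
that is, to $T_\#p=p^*$. We then say that $v$ is \emph{exact}. An exact input minimizes all $f$-divergences simultaneously.

\begin{definition}[Uniformly Admissible Input]\label{def-adm}
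For $T:\Rd\to\Rd$ and $l\geq1$, let
\[
[T]_l=\|(DT)^{-1}\|_\infty+\sum_{j=1}^l\|D^jT\|_\infty .
\]
A smooth input $v$, or the map $T=\id+v$, is \emph{uniformly admissible} if $[T]_l<\infty$ for all $l$.
\end{definition}

If $p$ has a second moment, such an input lies in every weighted Sobolev space $H^l(\Rd;p)$. Thus Definition \ref{def-adm} is a uniform version of the two conditions in \cite[Definition 1]{Luo}, imposed on $v$ itself. We do not require $v$ to be affine in the observation. Our negative results use the uniformity: without bounds, any two smooth positive densities on $\Rd$ are related by a diffeomorphism \cite{GS}.

We shall use three elementary facts. A $C^1$ map of $\Rd$ with bounded inverse Jacobian is a diffeomorphism, by Hadamard's theorem. Uniformly admissible maps form a group. Finally, by Gronwall's inequality, a time-dependent vector field with bounded spatial derivatives of every positive order has a uniformly admissible time-one flow.

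For a probability density $p=e^{-V}$, we consider the following assumptions.
\begin{enumerate}
\item[(As-1)] $V$ is smooth, and $\|D^jV\|_\infty\leq\kappa_j<\infty$ for all $j\geq2$.
\item[(As-2)] LSI: for all $g\in H^1(\Rd;p)$ with $\int g^2p\,dx=1$,
\[
\int g^2\log(g^2)\,p\,dx\leq C_0\int|\nabla g|^2p\,dx .
\]
\end{enumerate}
The first is the derivative assumption of \cite{Luo}, taken to all orders. For Gaussian observation noise, it passes from the prior to the posterior whenever the sensor satisfies $|D^jh|\leq C_j\jx^{1-j}$ for all $j\geq0$. The second implies the Poincar\'e inequality, holds for $\gamma$, and is preserved by Lipschitz maps \cite{BGL}.

Put $\kappa=(\kappa_j)_{j\geq2}$. We denote by $\mathcal S(\kappa,C_0)$ the set of densities satisfying (As-1) and (As-2), with the $C^\infty_{loc}$ topology.

\section{Existence of the uniformly admissible control input}

\subsection{The high-density region}

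We first express (As-2) in terms of $V$. Criteria of this kind are known, see \cite{CGW} and the low-temperature result \cite{CS}. We include a proof to keep track of the constants.

\begin{lemma}\label{lem-coercive}
Let $p=e^{-V}$ satisfy (As-1). If $p$ satisfies (As-2) and has mean zero, then
\begin{equation}\label{eqn-coercive}
\begin{aligned}
|V|&\leq C\jx^2,&|\nabla V|&\leq C\jx&&\text{on }\Rd,\\
V&\geq c|x|^2,&|\nabla V|&\geq c|x|&&\text{for }|x|\geq R,
\end{aligned}
\end{equation}
where $c,C>0$ and $R\geq1$ depend only on $d,\kappa_2,C_0$. Conversely, if
\begin{equation}\label{eqn-liminf}
\liminf_{|x|\to\infty}|\nabla V(x)|/|x|>0,
\end{equation}
then $p$ satisfies (As-2) for some $C_0$.
\end{lemma}
\begin{IEEEproof}
The average of $V$ over $x+\B$ is at most $V(x)+\kappa_2/2$. By Jensen's inequality,
\begin{equation}\label{eqn-mass}
\int_{x+\B}p\,dy\geq c\,e^{-V(x)} .
\end{equation}
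In particular $V\geq-C$. Apply (As-2) with $g^2p=\gamma(\cdot-x)$. By Taylor's formula the left-hand side is at least $V(x)-C$, and the right-hand side is at most $C(1+|\nabla V(x)|^2)$. Hence there is $E_1\geq1$ such that
\[
|\nabla V|\geq c\sqrt V\quad\text{on }\{V\geq E_1\}.
\]
Along a unit-speed curve of steepest descent, $\sqrt V$ therefore decreases at rate at least $c/2$ until $V=E_1$. So every $x$ with $V(x)\geq E_1$ is within distance $C\sqrt{V(x)}$ of $\{V\leq E_1\}$.

The Poincar\'e inequality bounds $\int|x|^2p\,dx$. Together with \eqref{eqn-mass}, this gives $\{V\leq E_1\}\subset C\B$, and the second line of \eqref{eqn-coercive} follows. The minimum of $V$ is attained in $\{V\leq E_1\}$. Taylor's formula at a minimizer gives the first line.

For the converse we use \cite[Theorem 1.2]{CGW}. It states that an LSI holds if $D^2V$ is bounded below and some $C^2$ function $w\geq1$ satisfies
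\[
\Delta w-\nabla V\cdot\nabla w\leq(C-c|x|^2)w .
\]
For $w=e^{(V-\inf V)/2}$ the left-hand side is $(\frac12\Delta V-\frac14|\nabla V|^2)w$, so \eqref{eqn-liminf} suffices.
\end{IEEEproof}

Under \eqref{eqn-coercive}, $V$ is proper and has no large critical values. The flow of $\nabla V/|\nabla V|^2$ shows that the sets $\{V\leq E\}$, for all large $E$, are mutually diffeomorphic compact manifolds with boundary. We call any one of them the \emph{high-density region} $D(p)$. The next lemma is essentially the observation of Wilson \cite{Wi}.

\begin{lemma}\label{lem-top}
Under (As-1) and (As-2), $D(p)$ is contractible and $\partial D(p)$ is homotopy equivalent to $\Sp^{d-1}$. Consequently:
\begin{enumerate}
\item if $d\neq4,5$, then $D(p)$ is a smooth ball;
\item if $d=4$, then $\partial D(p)$ is diffeomorphic to $\Sp^3$;
\item if $d=5$, then $D(p)$ is a smooth ball if and only if $\partial D(p)$ is diffeomorphic to $\Sp^4$.
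\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For large $E$, the same flow identifies $\{V\geq E\}$ with $\{V=E\}\times[0,\infty)$. Hence $\Rd$ deformation retracts onto $D(p)$.

Choose $Y_1\supset X_1\supset Y_2\supset X_2$, where the $Y_i$ are exteriors of round balls and the $X_i$ are sets $\{V\geq E\}$ with $E$ large. The inclusions $Y_2\subset Y_1$ and $X_2\subset X_1$ are homotopy equivalences. So $Y_2\subset X_1$ has both a left and a right homotopy inverse, and
\[
\partial D(p)\simeq X_1\simeq Y_2\simeq\Sp^{d-1}.
\]
The three consequences are (T2) of Appendix C.
\end{IEEEproof}

Exactness forces an admissible map to respect high-density regions, in the following sense.

\begin{lemma}\label{lem-nec}
Let $V$ be smooth, and let $T$ be a $C^2$ map with $[T]_2\leq M$ and $T_\#\gamma=e^{-V}$. There is $E_2=E_2(d,M)$ such that, for $E\geq E_2$, there is a $C^1$ diffeomorphism
\[
g:\B\to\{V\leq E\}.
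\]
It can be chosen to depend continuously in $C^1$ on $E$ and on $(V,T)$ in the $C^1_{loc}$ topology.
\end{lemma}
\begin{IEEEproof}
By the change of variables formula,
\begin{equation}\label{eqn-VT}
V\circ T=\tfrac12|x|^2+\tfrac d2\log2\pi+\log|\det DT| .
\end{equation}
The last term and its gradient are bounded in terms of $d$ and $M$. So $V\circ T$ has positive radial derivative outside a fixed ball, and is bounded on that ball. For $E\geq E_2$ it follows that
\[
\{V\circ T\leq E\}=\{r\theta:\ \theta\in\Sp^{d-1},\ 0\leq r\leq\rho(\theta)\}
\]
with $\rho\geq1$. By the implicit function theorem, $\rho$ is $C^1$ and depends continuously on $E$ and on $V\circ T\in C^1_{loc}$. Fix a smooth nondecreasing $\chi$ that vanishes near $0$ and has $\chi(1)=1$. The map
\[
g(r\theta)=T\big(r\,[1+(\rho(\theta)-1)\chi(r)]\,\theta\big)
\]
has the required properties.
\end{IEEEproof}

\subsection{Construction of the control input}

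\begin{theorem}\label{thm-exist}
Let $p$ satisfy (As-1). There is a uniformly admissible $T$ with $T_\#\gamma=p$ if and only if $p$ satisfies (As-2) and $D(p)$ is a smooth ball. If $d\neq4,5$, the condition on $D(p)$ can be omitted. When $T$ exists, it can be chosen so that, for every $l$, $[T]_l$ is bounded in terms of $l,d,\kappa,C_0$ only.
\end{theorem}

If $T$ exists, then (As-2) holds because $T$ is Lipschitz. By Lemma \ref{lem-nec}, $D(p)$ is $C^1$ diffeomorphic to $\B$, and hence is a smooth ball \cite[Chapter 2]{Hi}. By Lemmas \ref{lem-coercive} and \ref{lem-top}, after a translation, the rest of the theorem reduces to the following proposition.

\begin{proposition}\label{prop-main}
Let $p$ satisfy (As-1) and \eqref{eqn-coercive}, and let $D(p)$ be a smooth ball. Then $p=T_\#\gamma$ for a uniformly admissible $T$ whose bounds depend only on $d$, $\kappa$ and the constants in \eqref{eqn-coercive}.
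\end{proposition}

The plan is to straighten the level sets of $V$ on each dyadic shell. The charts of consecutive shells differ by a diffeomorphism of the sphere, which need not be isotopic to the identity. Composing these mismatches directly could make the derivatives grow exponentially with the number of shells. The next lemma avoids this by confining each mismatch to its own tube of bounded width. It is proved in Appendix A.

\begin{lemma}\label{lem-tubes}
Let $d\geq2$, $r_0\geq2$ and $r_k=2^kr_0$. Let $\mathcal F$ be a family of orientation-preserving diffeomorphisms of $\Sp^{d-1}$ that, together with their inverses, are bounded in every $C^l$. Given $\varphi_0,\varphi_1,\ldots\in\mathcal F$, there are diffeomorphisms $\Theta_k$ of $\{|x|\geq r_k\}$, $k\geq1$, such that:
\begin{enumerate}
\item $|\Theta_k(x)|=|x|$, and $\Theta_k(r\theta)=r\varphi_{k-1}(\theta)$ for $r$ near $r_k$;
\item on $\{r_k\leq|x|\leq r_{k+1}\}$, the inverse Jacobian of $\Theta_k\circ\cdots\circ\Theta_1$ and its derivatives of each positive order are bounded by constants depending only on $\mathcal F$ and the order.
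\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Proposition \ref{prop-main}]
Constants in this proof depend only on the data listed in the proposition and on the order of differentiation. A map is called \emph{controlled} if its inverse Jacobian and its derivatives of each positive order are bounded by such constants.

\emph{Step 1: smoothing at the scale $|x|$.} Let $\eta$ be a smooth even probability density supported in $\B$, and put
\[
U(x)=\int V(x+\epsilon\jx y)\,\eta(y)\,dy .
\]
By (As-1) and \eqref{eqn-coercive},
\[
|U-V|\leq C\epsilon\jx^2,\qquad|\nabla U-\nabla V|\leq C\epsilon\jx .
\]
Fix $\epsilon$ so small that $|U-V|\leq V/2$ and $|\nabla U-\nabla V|\leq|\nabla V|/2$ for $|x|\geq R$. Differentiating the kernel $(\epsilon\jx)^{-d}\eta\big((y-x)/(\epsilon\jx)\big)$ gives
\begin{equation}\label{eqn-symbol}
|D^jU|\leq C_j\jx^{2-j},\qquad j\geq0 .
\end{equation}
For $s\in[0,1]$, let $V_s=(1-s)U+sV$ and
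\begin{equation}\label{eqn-W}
W_s=-\zeta\,(V-U)\,\frac{\nabla V_s}{|\nabla V_s|^2}.
\end{equation}
Here $\zeta$ is a smooth cutoff, equal to $0$ on $R\B$ and to $1$ outside $2R\B$.

The function $V-U$ is $O(\jx^2)$, its gradient is $O(\jx)$, and its higher derivatives are bounded. For $|x|\geq R$, the last factor in \eqref{eqn-W} is $O(\jx^{-1})$, and its derivatives of positive order are $O(\jx^{-2})$. Hence $W_s$ has bounded derivatives of every positive order, and its time-one flow $\Psi$ is controlled.

Where $\zeta=1$ we have $\partial_sV_s+W_s\cdot\nabla V_s=0$. Since $|W_s|\leq C\jx$, trajectories that start far enough out remain in that region. So for some $R'\geq R$,
\begin{equation}\label{eqn-Psi}
V\circ\Psi=U\qquad\text{for }|x|\geq R' .
\end{equation}

\emph{Step 2: a chart at each scale.} For $|x|\geq R$, let $\varrho=\sqrt{2U}$, so that $c_1|x|\leq\varrho\leq C_1|x|$. Put
\[
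D_r=\{U\leq r^2/2\},\qquad\varrho_r(x)=\varrho(rx)/r,
\]
and let $\mathcal A=\{1/(8C_1)\leq|x|\leq8/c_1\}$. Fix $r_0\geq2$ so large that $r_0\geq8C_1R'$, and that $U$ and $V\circ\Psi$ are less than $r_0^2/32$ on $R'\B$. For $r\geq r_0$, \eqref{eqn-Psi} gives $\Psi(D_r)=\{V\leq r^2/2\}$. Thus $D_r$ is a smooth ball.

By \eqref{eqn-symbol}, the functions $\varrho_r$, $r\geq r_0$, are bounded in every $C^l(\mathcal A)$. They satisfy $|\nabla\varrho_r|\geq c$ on $\mathcal A$. Their level sets with values in $[1/4,4]$ lie in a fixed compact annulus $\mathcal A'$ in the interior of $\mathcal A$.

We claim that there are controlled orientation-preserving diffeomorphisms
\begin{equation}\label{eqn-fr}
f_r:\B\to r^{-1}D_r,\qquad r\geq r_0 .
\end{equation}
Consider all the functions $\varrho_r$ that arise from densities satisfying our hypotheses with the given data. By the Arzel\`a-Ascoli theorem, finitely many of them form a $(c/2)$-net in $C^1(\mathcal A)$. For each member of the net, fix one orientation-preserving parametrization of its ball.

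If two of the functions are $(c/2)$-close, the gradients of their convex combinations have norm at least $c/2$. Apply formula \eqref{eqn-W} to this pair, with a cutoff supported in $\mathcal A$ and equal to $1$ on $\mathcal A'$. Its flow is controlled and carries one ball onto the other. Composing it with the fixed parametrization proves the claim.

Let $\Gamma_t$ be the flow of $\nabla\varrho/|\nabla\varrho|^2$, which increases $\varrho$ by $t$. Let $r_k=\lambda^kr_0$ with $\lambda=2$. (A smaller ratio will be used in Section IV.) Define
\[
F_k(r\theta)=\Gamma_{r-r_k}\big(r_kf_{r_k}(\theta)\big),\qquad r\geq r_0/2,\quad\theta\in\Sp^{d-1}.
\]
Then $\varrho\circ F_k=|x|$. The rescaled map $r_k^{-1}F_k(r_k\,\cdot)$ is built in the same way from $f_{r_k}$ and $\varrho_{r_k}$, so it is controlled on $\{1/2\leq|x|\leq2\}$. Since $r_k\geq1$, the map $F_k$ is controlled on $\{r_k/2\leq|x|\leq2r_k\}$.

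Both $F_k$ and $F_{k+1}$ preserve orientation and send rays to flow lines of $\Gamma$. Therefore
\begin{equation}\label{eqn-mismatch}
F_k(r\theta)=F_{k+1}\big(r\varphi_k(\theta)\big),
\end{equation}
where the $\varphi_k$ are controlled orientation-preserving diffeomorphisms of $\Sp^{d-1}$.

\emph{Step 3: joining the charts.} Take the maps $\Theta_k$ from Lemma \ref{lem-tubes}. If $d=1$, then $\varphi_k=\id$ and we take $\Theta_k=\id$. Set
\[
\Phi=F_k\circ\Theta_k\circ\cdots\circ\Theta_1\quad\text{on }\{r_k\leq|x|\leq r_{k+1}\},
\]
with $\Phi=F_0$ for $k=0$. By \eqref{eqn-mismatch} and Lemma \ref{lem-tubes}, the formulas for $k$ and $k-1$ coincide just outside the sphere $|x|=r_k$. So $\Phi$ is smooth and controlled on $\{|x|\geq r_0\}$, and $U\circ\Phi=|x|^2/2$ there.

On $r_0\B$, let $\Phi_0(x)=r_0f_{r_0}(x/r_0)$ and
\[
\Phi=\Phi_0+\chi\Big(\frac{r_0-|x|}{\delta}\Big)(F_0-\Phi_0).
\]
Here $\chi$ is smooth with values in $[0,1]$, equals $1$ near $0$, and vanishes on $[1,\infty)$. The number $\epsilon'=\sup|t\chi'(t)|$ can be made arbitrarily small, because $\int_0^1dt/t=\infty$. The maps $F_0$ and $\Phi_0$ agree on $|x|=r_0$. Hence, in the transition layer,
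\[
D\Phi=(1-\chi)D\Phi_0(\bar x)+\chi DF_0(\bar x)+O(\delta+\epsilon'),
\]
where $\bar x=r_0x/|x|$.

These two matrices agree on the tangent space of the sphere, so the determinant is affine on the segment between them. It is bounded below by a positive constant at both ends. For suitable fixed $\delta$ and $\epsilon'$, the map $\Phi$ is therefore controlled on all of $\Rd$. By Hadamard's theorem it is a diffeomorphism. The controlled map $Q=\Psi\circ\Phi$ satisfies
\begin{equation}\label{eqn-Q}
V\circ Q=|x|^2/2\qquad\text{for }|x|\geq r_0 .
\end{equation}

\emph{Step 4: correcting the density.} We have $p=Q_\#(J\gamma)$, where
\[
J=(2\pi)^{d/2}\,e^{|x|^2/2-V\circ Q}\det DQ .
\]
By \eqref{eqn-Q}, $\log J$ and all its derivatives are bounded. Let $P_t$ be the Ornstein-Uhlenbeck semigroup, and put
\[
K=\int_0^\infty\nabla P_tJ\,dt=\int_0^\infty e^{-t}P_t\nabla J\,dt .
\]
This field and all its derivatives are bounded. Since $\int J\gamma\,dx=1$, it solves $\nabla\cdot(\gamma K)=-(J-1)\gamma$. In other words, it is the FPF gain for the density $\gamma$ and the sensor $J$.

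We conclude by Moser's argument \cite{Mo}. The densities $(1-s+sJ)\gamma$, $0\leq s\leq1$, solve the continuity equation with velocity $K/(1-s+sJ)$. The time-one flow $\Xi$ of this velocity is controlled and carries $\gamma$ to $J\gamma$. Take $T=Q\circ\Xi$.
\end{IEEEproof}

\begin{corollary}\label{cor-bayes}
Let $d\neq4,5$. Suppose that the prior $p$ and the posterior $p^*$ satisfy (As-1), and that $p$ satisfies (As-2). The following are equivalent:
\begin{enumerate}
\item equation \eqref{eqn-exact} has a uniformly admissible solution;
\item $p^*$ satisfies an LSI;
\item $\liminf_{|x|\to\infty}|\nabla\log p^*(x)|/|x|>0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Lipschitz maps preserve the LSI, so 1) implies 2). If 2) holds, Theorem \ref{thm-exist} gives maps $T_0$ and $T_1$ that carry $\gamma$ to $p$ and $p^*$. Then $T_1\circ T_0^{-1}$ solves \eqref{eqn-exact}. The equivalence of 2) and 3) is Lemma \ref{lem-coercive}.
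\end{IEEEproof}

\begin{remark}
The criterion can fail for a smooth Lipschitz sensor. Take $d=1$, $p=\gamma$, $h(x)=3x\sin(\log\jx)$, standard Gaussian noise and the observation $y=0$. Then $-(\log p^*)'=x+hh'$ has arbitrarily large zeros, so no uniformly admissible input is exact.
\end{remark}

If only first derivatives of the map are to be bounded, less smoothness is needed and $d=4$ is no longer exceptional. The proof is given in Appendix B.

\begin{corollary}\label{cor-lip}
Let $d\neq5$, and let $p=e^{-V}$ with $\nabla V$ Lipschitz. Then $p$ is the image of $\gamma$ under a bi-Lipschitz homeomorphism of $\Rd$ if and only if $p$ satisfies (As-2). The bi-Lipschitz constant can be bounded in terms of $d$, $C_0$ and the Lipschitz constant of $\nabla V$.
\end{corollary}

\subsection{Dimensions four and five}

The smooth four-dimensional \emph{Schoenflies conjecture} asserts that every smoothly embedded $\Sp^3$ in $\R^4$ bounds a smooth ball. The smooth four-dimensional \emph{Poincar\'e conjecture} asserts that every closed smooth manifold homotopy equivalent to $\Sp^4$ is diffeomorphic to $\Sp^4$.

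\begin{theorem}\label{thm-45}
For $d\in\{4,5\}$, the following are equivalent:
\begin{enumerate}
\item every density on $\Rd$ satisfying (As-1) and (As-2) is the image of $\gamma$ under a uniformly admissible map;
\item the same holds for those among them that are proportional to $\gamma e^{-h^2/2}$, where $h$ is a smooth scalar function with bounded derivatives of every positive order;
\item the Schoenflies conjecture holds if $d=4$, and the Poincar\'e conjecture holds if $d=5$.
\end{enumerate}
\end{theorem}

The density in 2) is the posterior for the prior $\gamma$, the sensor $h$, standard Gaussian noise and the observation $y=0$. We obtain the sensors from functions on $\Rd\setminus\{0\}$ that are periodic under a dilation.

\begin{lemma}\label{lem-sensor}
Let $\Lambda>1$. Let $\omega:\Rd\setminus\{0\}\to\R$ be smooth, without critical points, and such that
\begin{equation}\label{eqn-periodic}
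\omega(\Lambda x)=\omega(x)+\log\Lambda .
\end{equation}
Then there are $M>0$ and a sensor $h$ as in Theorem \ref{thm-45} such that the density $p_\omega=e^{-V}\propto\gamma e^{-h^2/2}$ has
\[
V=Me^{2\omega}+\mathrm{const}\qquad\text{for }|x|\geq1 .
\]
This density satisfies (As-1), (As-2) and \eqref{eqn-coercive}. For every $t$, the region $D(p_\omega)$ is diffeomorphic to $\{\omega\leq t\}\cup\{0\}$.
\end{lemma}
\begin{IEEEproof}
The function $e^{\omega}/|x|$ is invariant under $x\mapsto\Lambda x$, so it lies between two positive constants. Choose $M$ with $Me^{2\omega}\geq|x|^2$, and put
\[
h=\zeta\,\big(2Me^{2\omega}-|x|^2\big)^{1/2}.
\]
Here $\zeta$ is smooth, vanishes near $0$, and equals $1$ for $|x|\geq1$.

Outside $\B$, the functions $h$ and $Me^{2\omega}$ are homogeneous of degrees one and two under this dilation. The derivative bounds and \eqref{eqn-coercive} follow from compactness of $\{1\leq|x|\leq\Lambda\}$. Lemma \ref{lem-coercive} gives (As-2). For large $n$, the dilate of $\{\omega\leq t\}\cup\{0\}$ by $\Lambda^n$ is a sublevel set of $V$.
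\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm-45}]
Lemma \ref{lem-top} and Theorem \ref{thm-exist} show that 3) implies 1), and 1) clearly implies 2). Assume 2). By Theorem \ref{thm-exist} and Lemma \ref{lem-sensor}, the set $\{\omega\leq0\}\cup\{0\}$ is a smooth ball for every $\omega$ as in that lemma. It remains to construct suitable functions $\omega$.

Let $d=5$, and let $\Sigma$ be a homotopy $4$-sphere. By (T3), the quotient of $\R^5\setminus\{0\}$ by a dilation $\Lambda$, which is $\Sp^4\times\Sp^1$, is diffeomorphic to $\Sigma\times\Sp^1$. Identify the last circle with $\R/(\log\Lambda)\mathbb Z$. The projection onto it induces an isomorphism of fundamental groups. So it lifts, possibly after a change of sign, to a function $\omega$ without critical points that satisfies \eqref{eqn-periodic}. The level sets of $\omega$ are diffeomorphic to $\Sigma$. Hence $\Sigma$ is the boundary of a smooth ball.

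Let $d=4$. Let $D$ be the compact region bounded by a smoothly embedded $\Sp^3$, placed with $0$ in its interior. Choose a round ball $\B'$ and $\Lambda>1$ with $D\subset\mathrm{int}\,\B'$ and $\B'\subset\mathrm{int}\,\Lambda D$. We claim that
\[
\mathcal W=\Lambda D\setminus\mathrm{int}\,D\ \cong\ \Sp^3\times[0,1].
\]
The argument is in the spirit of Mazur \cite{Ma}. In $\Sp^4=\R^4\cup\{\infty\}$, put $D'=\Sp^4\setminus\mathrm{int}\,D$. Cap off $D$ and $D'$ with standard balls, using the same identification of $\partial D$ with $\Sp^3$. This gives closed oriented manifolds $\Sigma$ and $\Sigma'$. Forming their connected sum along the two caps gives $\Sigma\#\Sigma'=D\cup D'=\Sp^4$.

The round sphere $\partial\B'$ cuts $\mathcal W$ into two pieces. One is $\Lambda D$ with a round ball removed, and the other is $D'$ with a round ball removed. Thus $\mathcal W$, with both boundary spheres capped off, is also $\Sigma\#\Sigma'$. By (T1), $\mathcal W$ is the complement of two disjoint embedded discs in $\Sp^4$, and hence is a product.

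By uniqueness of collars \cite[Chapter 8]{Hi}, the product structure can be chosen to agree near its ends with a bicollar of $\partial D$ and with the dilate of that bicollar. The coordinate in $[0,1]$, multiplied by $\log\Lambda$, then extends through \eqref{eqn-periodic} to a smooth function $\omega$ without critical points. We have $D=\{\omega\leq0\}\cup\{0\}$, so $D$ is a smooth ball.
\end{IEEEproof}

\begin{remark}
The exclusion of $d=5$ in Corollary \ref{cor-lip} has a similar reason. Let $\omega$ come from a homotopy $4$-sphere $\Sigma$ as above, and let a bi-Lipschitz $T$ carry $\gamma$ to $p_\omega$. By \eqref{eqn-VT}, $V\circ T-|x|^2/2$ is bounded. A subsequential limit of $\Lambda^{-n}T(\Lambda^n\,\cdot)$ therefore maps a round sphere onto a level set of $\omega$. So the corollary for $d=5$ would imply that every homotopy $4$-sphere is bi-Lipschitz homeomorphic to $\Sp^4$. To our knowledge, this is also open.
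\end{remark}

\section{Continuous dependence of the control input on the density}

The bounds in Theorem \ref{thm-exist} are uniform, but its proof makes discontinuous choices. We now determine when these can be avoided.

\begin{theorem}\label{thm-cont}
\begin{enumerate}
\item Let $d\leq3$. For all $\kappa$ and $C_0$, there is a continuous map $p\mapsto T_p$ from $\mathcal S(\kappa,C_0)$ to $C^\infty_{loc}(\Rd;\Rd)$ such that $(T_p)_\#\gamma=p$ and $\sup_p[T_p]_l<\infty$ for every $l$.
\item Let $d\geq4$. There are $\kappa$, $C_0$ and a continuous family $(p_\alpha)$ in $\mathcal S(\kappa,C_0)$, indexed by a sphere, with the following properties. Each $p_\alpha$ is a posterior as in Theorem \ref{thm-45}, 2). There are uniformly admissible maps carrying $\gamma$ to $p_\alpha$, with bounds independent of $\alpha$. However, there is no family of $C^2$ maps with
\[
(T_\alpha)_\#\gamma=p_\alpha,\qquad\sup_\alpha\,[T_\alpha]_2<\infty,
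\]
for which $\alpha\mapsto T_\alpha(x)$ is continuous for each $x$.
\end{enumerate}
\end{theorem}

For $d\leq3$, the exact input $T_{p^*}\circ T_p^{-1}-\id$ is thus continuous in both the prior and the posterior. Neither part of the theorem depends on a conjecture.

\subsection{A continuous choice for $d\leq3$}

\begin{IEEEproof}[Proof of Theorem \ref{thm-cont}, 1)]
The variances are uniformly bounded on $\mathcal S(\kappa,C_0)$, so the mean is continuous there. We may therefore restrict to densities of mean zero, for which \eqref{eqn-coercive} holds with common constants.

In the proof of Proposition \ref{prop-main}, fix all cutoffs and numerical parameters in terms of these constants. Apart from the choices of $f_r$ and $\Theta_k$, each step is then a formula that is continuous in $C^\infty_{loc}$. In Step 4 this follows from dominated convergence. We make the two remaining choices continuously.

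Let $\sigma$ be the continuous parametrization of smooth balls given by (T4), and put $f_r=\sigma(r^{-1}D_r)$. The functions $\varrho_r$ form a relatively compact set in $C^\infty(\mathcal A)$, and their limits have no critical points. Hence the balls $r^{-1}D_r$ form a relatively compact set in the space of smooth balls. So the maps $f_r$ are controlled. They depend continuously on $p$.

Now let the ratio $\lambda=r_{k+1}/r_k$ tend to $1$. With $r=r_k$, \eqref{eqn-mismatch} reads
\[
\varphi_k(\theta)=f_{\lambda r}^{-1}\Big((\lambda r)^{-1}\,\Gamma_{(\lambda-1)r}\big(rf_r(\theta)\big)\Big).
\]
This tends to the identity in $C^1$, uniformly in $p$ and $r$. Indeed, along any sequence $(p,r,\lambda)$ with $\lambda\to1$, we may pass to a subsequence on which $\varrho_r$ converges. Then $r^{-1}D_r$ and $(\lambda r)^{-1}D_{\lambda r}$ converge to the same ball, so $f_r$ and $f_{\lambda r}$ have the same limit.

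Fix $\lambda\in(1,2]$ close enough to $1$ that all the maps
\[
\varphi_k^s(\theta)=\frac{(1-s)\varphi_k(\theta)+s\theta}{|(1-s)\varphi_k(\theta)+s\theta|},\qquad0\leq s\leq1,
\]
are controlled diffeomorphisms. Let $s:[1,\infty)\to[0,1]$ be a fixed smooth function, equal to $0$ near $1$ and to $1$ on $[(1+\lambda)/2,\infty)$. Set
\[
\Theta_k(r\theta)=r\,\varphi_{k-1}^{s(r/r_k)}(\theta).
\]
This map is the identity for $r\geq r_{k+1}$, so both conclusions of Lemma \ref{lem-tubes} hold. It depends continuously on $p$. A compact set meets only finitely many shells, so $\Phi$, and therefore $T$, depends continuously on $p$.
\end{IEEEproof}

\subsection{The obstruction for $d\geq4$}

By Lemma \ref{lem-nec}, a continuous choice of inputs would parametrize the high-density regions continuously. We construct a family of posteriors for which this is impossible. The construction slides a pseudo-isotopy around a circle, a device familiar from concordance theory.

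\begin{IEEEproof}[Proof of Theorem \ref{thm-cont}, 2)]
Write $x=e^t\theta$, and let $\B_*=\{|x|\leq e^2\}$. By (T5), there are $j\geq1$ and a continuous family of diffeomorphisms $b_z$ of $\Rd$, $z\in\Sp^j$, with the following properties:
\begin{itemize}
\item $b_z$ is the identity for $t\leq0$;
\item for $t\geq1$, $b_z$ equals a map $a_z$ that acts on $\theta$ alone;
\item $z\mapsto b_z|_{\B_*}$ is not null-homotopic among the $C^1$ diffeomorphisms of $\B_*$.
\end{itemize}
Put $b_z^s(x)=e^sb_z(e^{-s}x)$. This map is the identity for $t\leq s$, and equals $a_z$ for $t\geq s+1$.

For $s\in[0,4]$, we define diffeomorphisms $c_{z,s}$ of $\Rd\setminus\{0\}$ that commute with the dilation by $\Lambda=e^4$. On one period, they are given by
\[
c_{z,s}=
\begin{cases}
b_z^s\circ b_z^{-1}\circ a_z&\text{on }\{0\leq t\leq4\},\ \ s\leq2,\\
(b_z^4)^{-1}\circ b_z^s&\text{on }\{2\leq t\leq6\},\ \ s\geq2 .
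\end{cases}
\]
The first expression equals $a_z$ for $t\leq0$ and for $t\geq3$. The second is the identity for $t\leq2$ and for $t\geq5$. So both periodic extensions are smooth. They agree at $s=2$: on the four unit intervals of $[2,6]$, both equal
\[
b_z^2,\qquad a_z,\qquad(b_z^4)^{-1}\circ a_z,\qquad\id,
\]
in this order.

Let $\omega_{z,s}=\log|c_{z,s}|$. This function satisfies \eqref{eqn-periodic} and has no critical points. Since $c_{z,0}=a_z$ and $c_{z,4}=\id$, it equals $\log|x|$ when $s=0$ or $s=4$. The family is thus indexed by the points $\alpha=(z,s)$ of the suspension $\Sp^{j+1}$.

Let $p_\alpha=p_{\omega_\alpha}$ be given by Lemma \ref{lem-sensor}, with the same $M$ and $\zeta$ for all $\alpha$. This is a continuous family. By compactness, (As-1) and \eqref{eqn-coercive} hold with common constants.

We claim that, for all $z$ and $s$,
\begin{equation}\label{eqn-region}
\{\omega_{z,s}\leq2\}\cup\{0\}=(b_z^s)^{-1}(\B_*).
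\end{equation}
For $s\geq2$, both sides equal $\B_*$. For $s\leq2$, the left-hand side is the image of the right-hand side under $a_z^{-1}\circ b_z$. The right-hand side contains $\{|x|\leq e\}$, and $a_z^{-1}\circ b_z$ is the identity outside that set. This proves \eqref{eqn-region}.

In particular, each $D(p_\alpha)$ is a smooth ball. Proposition \ref{prop-main} gives uniformly admissible maps from $\gamma$ to $p_\alpha$ with common bounds. These maps also provide a common constant $C_0$.

Suppose now that a family $T_\alpha$ as in the statement exists. Pointwise continuity and the bound on $[T_\alpha]_2$ imply continuity in $C^1_{loc}$, by the Arzel\`a-Ascoli theorem. Fix a large integer $n$. The dilate of \eqref{eqn-region} by $\Lambda^n$ is a sublevel set of $-\log p_\alpha$, at a level that is continuous in $\alpha$ and exceeds $E_2$. After rescaling, Lemma \ref{lem-nec} gives $C^1$ diffeomorphisms
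\[
g_{z,s}:\B_*\to(b_z^s)^{-1}(\B_*)
\]
that are continuous in $\alpha\in\Sp^{j+1}$. In particular, $g_0:=g_{z,0}$ and $g_4:=g_{z,4}$ do not depend on $z$.

The maps $b_z^s\circ g_{z,s}\circ g_0^{-1}$ are $C^1$ diffeomorphisms of $\B_*$. At $s=0$ they equal $b_z|_{\B_*}$. At $s=4$ they equal $g_4\circ g_0^{-1}$, which is independent of $z$. This is a null-homotopy, contrary to the choice of $b_z$.
\end{IEEEproof}

\begin{remark}
Quadratic optimal transport maps from $\gamma$ depend continuously on the target, in probability \cite[Corollary 5.23]{Vi}. For maps with a common Lipschitz constant, this implies pointwise continuity. So the optimal maps onto the $p_\alpha$ cannot satisfy a common bound on $[\,\cdot\,]_2$, although other exact inputs do. The same argument applies to any selection rule that is stable in this sense.
\end{remark}

\section{Conclusion}

We studied the nonlinear equation that defines one update of the FPF, for densities satisfying (As-1) and for uniformly admissible inputs. For $d\neq4,5$, the densities that can be reached from the Gaussian are exactly those that satisfy an LSI. For $d=4$ and $d=5$, this criterion is equivalent to the smooth four-dimensional Schoenflies and Poincar\'e conjectures, respectively. A continuous choice of inputs with uniform bounds exists on every class $\mathcal S(\kappa,C_0)$ precisely when $d\leq3$. Our bounds come from compactness. Their growth with the dimension, and the passage to continuous-time observations, are not addressed here.

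\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem-tubes}}

\begin{IEEEproof}
We use Alexander's shrinking trick, stopped at unit width so that smoothness is retained.

Fix a unit vector $e$ and a great circle through it. Let $e_k$ be the point of this circle at angle $2^{-k}$ from $e$, always on the same side. Let $\mathcal C_k$ be the open cap about $e_k$ on which the orthogonal projection onto $e_k^\perp$ has norm less than $1/2$.

Choose a finite $C^1$-net in $\mathcal F$. If the net is fine enough, linear interpolation followed by normalization joins each member of $\mathcal F$ to a member of the net through diffeomorphisms. By (T1), each member of the net is smoothly isotopic to a diffeomorphism supported in the corresponding cap about $e$. Fix one such isotopy for each member. Conjugation by a path of rotations then moves the support into $\mathcal C_k$.

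We concatenate these three isotopies, making each stationary near its ends. This joins $\varphi_{k-1}$ to a diffeomorphism supported in $\mathcal C_k$. All derivatives of this isotopy and of its inverse are bounded independently of $k$. In the projection coordinate on $e_k^\perp$, its endpoint is a diffeomorphism $\psi$ with compact support in $\{|w|<1/2\}$. Up to rotation, $\psi$ belongs to a fixed finite set.

For $r_k\leq r\leq\frac43r_k$, let $\Theta_k$ act on the sphere of radius $r$ by this isotopy, at time $3(r/r_k-1)$. On this shell $\Theta_k$ is the rescaling by $r_k\geq1$ of a member of a bounded family. So it satisfies the required bounds.

For $r\geq\frac43r_k$, use the coordinates $(r,w)$ on the cone over $\mathcal C_k$, where $w$ is the projection of $x$ onto $e_k^\perp$. Set
\[
\Theta_k(r,w)=\big(r,\ \tau(r)\,\psi(w/\tau(r))\big)
\]
on the cone, and $\Theta_k=\id$ outside it. Here $\tau$ is smooth and $1\leq\tau(r)\leq r$. We take $\tau(r)=r$ near $\frac43r_k$, and $\tau(r)=1$ for $r\geq\frac53r_k$. The derivatives of $\tau$ of each positive order can be bounded independently of $k$. The two definitions of $\Theta_k$ agree near $r=\frac43r_k$.

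The function $(\tau,w)\mapsto\tau\psi(w/\tau)-w$ is homogeneous of degree one and vanishes for $|w|\geq\tau/2$. Its derivatives of order $l\geq1$ are therefore $O(\tau^{1-l})$, and so are bounded. The same is true with $\psi^{-1}$ in place of $\psi$. By homogeneity, the coordinate change $x\mapsto(r,w)$ and its inverse also have bounded derivatives of positive order for $r\geq1$. Thus $\Theta_k$ and $\Theta_k^{-1}$ satisfy bounds independent of $k$ on their whole domain.

For $|x|\geq r_{k+1}$, the map $\Theta_k$ is the identity outside the tube
\[
N_k=\{|x|\geq r_{k+1},\ x\cdot e_k>0,\ |w|\leq1/2\}.
\]
These closed tubes are pairwise disjoint. Indeed, a common point of $N_i$ and $N_k$, with $i<k$, would force the angle between $e_i$ and $e_k$ to be at most $2/r_{k+1}<2^{-k}$. That angle is at least $2^{-k}$.

Hence, on $\{|x|\geq r_k\}$, the composition $\Theta_{k-1}\circ\cdots\circ\Theta_1$ coincides locally with one of its factors or with the identity. So $\Theta_k\circ\cdots\circ\Theta_1$ is locally a composition of at most two maps with uniform bounds.
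\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor-lip}}

\begin{IEEEproof}
Only sufficiency needs proof. We use \cite[Theorems 1 and 4]{FMS}: if $J\gamma$ is a probability density and $\log J$ is $L$-Lipschitz, then $J\gamma$ is the image of $\gamma$ under a bi-Lipschitz homeomorphism whose constant depends only on $L$.

Let $\tilde V=V*\eta+\mathrm{const}$, normalized so that $e^{-\tilde V}$ is a probability density. Then $\tilde V$ satisfies (As-1), and $V-\tilde V$ is bounded and Lipschitz. By the Holley-Stroock perturbation lemma \cite{BGL}, $e^{-\tilde V}$ satisfies (As-2). After a translation, we may assume that it has mean zero.

It suffices to find a bi-Lipschitz homeomorphism $Q$ for which $\tilde V\circ Q-|x|^2/2$ and $\log\det DQ$ are Lipschitz, with uniform constants. The quoted theorem then applies to $(Q^{-1})_\#p$. For $d\neq4,5$, Steps 1--3 of the proof of Proposition \ref{prop-main} provide $Q$.

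Let $d=4$. Each of the finitely many model regions $D$ in Step 2 contains $0$ in its interior, and has boundary diffeomorphic to $\Sp^3$ by Lemma \ref{lem-top}. We construct an orientation-preserving bi-Lipschitz homeomorphism $f:\B\to D$ that fixes $0$, is a diffeomorphism away from $0$, and has Jacobian $1$ near $0$.

The construction in the proof of Theorem \ref{thm-45} gives a function $\omega$ without critical points that satisfies \eqref{eqn-periodic}, with $D=\{\omega\leq0\}\cup\{0\}$. This function makes the quotient of $\R^4\setminus\{0\}$ by the dilation an orientable $\Sp^3$-bundle over the circle. The bundle is trivial by (T4). So there is an orientation-preserving diffeomorphism $G$ of $\R^4\setminus\{0\}$ with
\[
G(\Lambda x)=\Lambda G(x),\qquad\omega\circ G=\log|x| .
\]
By periodicity, $G$ extends to a bi-Lipschitz homeomorphism of $\R^4$, and $G(\B)=D$. Its Jacobian $m=\det DG$ is invariant under the dilation. Therefore the field
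\[
K(x)=x\int_0^1\big(1-m(tx)\big)\,t^3\,dt
\]
is Lipschitz, is smooth away from $0$, and satisfies $\nabla\cdot K=1-m$.

Let $\chi$ be a smooth cutoff, equal to $1$ near $0$ and supported in the interior of $\B$. The field $\chi K/(1-s+sm)$ is Lipschitz and vanishes at $0$. By Moser's argument, its time-one flow $X$ satisfies $(m\circ X)\det DX=1$ near $0$. Take $f=G\circ X$.

Now carry out Steps 2 and 3 with these parametrizations. The charts $F_k$ and the transition layer use $f_r$ only near $\partial\B$, where it is smooth. The resulting $\Phi$ is proper and locally bi-Lipschitz with a uniform constant. It is thus a covering map of $\R^4$, and hence a bi-Lipschitz homeomorphism. The flows in Steps 1 and 2 are the identity near $0$, so $\det DQ=1$ near $0$. Elsewhere $Q$ has bounded derivatives, and \eqref{eqn-Q} holds for $\tilde V$. So $Q$ has the required properties.
\end{IEEEproof}

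\subsection{Results from differential topology}

All manifolds below are smooth. Spaces of maps carry the $C^\infty$ topology unless stated otherwise.

\smallskip
\noindent\textbf{(T1)} Two orientation-preserving embeddings of a closed $n$-disc into a connected closed oriented $n$-manifold are ambient isotopic \cite{Pa}. For $n\geq2$, the same holds for finite disjoint unions of discs. In particular, oriented connected sums are well defined. Also, every orientation-preserving diffeomorphism of a sphere is isotopic to one supported in any prescribed open cap.

\smallskip
\noindent\textbf{(T2)} Let $D\subset\Rd$ be a compact contractible $d$-manifold whose boundary is homotopy equivalent to $\Sp^{d-1}$. For $d\leq3$, $D$ is a smooth ball, by the classification of curves and surfaces and the classical Schoenflies theorems. For $d\geq6$, $D$ is a smooth ball by Smale's theorem. For $d=5$, the same holds provided that $\partial D$ is diffeomorphic to $\Sp^4$. See \cite[\S9, Propositions A and C]{Mi} for these two cases. For $d=4$, $\partial D$ is diffeomorphic to $\Sp^3$ by Perelman's theorem \cite{MT}.

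\smallskip
\noindent\textbf{(T3)} If $\Sigma$ is a homotopy $4$-sphere, then $\Sigma\times\Sp^1$ is diffeomorphic to $\Sp^4\times\Sp^1$. Indeed, $\Sigma$ is $h$-cobordant to $\Sp^4$ \cite{KeM}. The product of this cobordism with $\Sp^1$ has dimension six and fundamental group $\mathbb Z$, whose Whitehead group vanishes. The $s$-cobordism theorem \cite{Ke} therefore applies.

\smallskip
\noindent\textbf{(T4)} For $d\leq3$, the space of smooth balls in $\Rd$ is contractible. This is elementary for $d=1$, and follows from the theorems of Smale \cite{Sm} and Hatcher \cite{Ha} for $d=2,3$. The orientation-preserving embeddings of $\B$ form a principal bundle over this space. Hence there is a continuous map $\sigma$ that assigns to each smooth ball $D$ an orientation-preserving diffeomorphism $\sigma(D):\B\to D$. We also use that every orientation-preserving diffeomorphism of $\Sp^3$ is isotopic to the identity \cite{Ce}.

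\smallskip
\noindent\textbf{(T5)} Let $\mathcal C(N)$ be the concordance group of a compact manifold $N$. It consists of the diffeomorphisms of $N\times[0,1]$ that are the identity near $N\times\{0\}\cup\partial N\times[0,1]$. There are standard homotopy equivalences
\[
\Diff(\B^d)\simeq O(d)\times\mathcal C(\Sp^{d-1})\simeq O(d)\times\mathcal C(\B^{d-1}),
\]
where $\B^n$ is the $n$-disc. The factor $\mathcal C(\Sp^{d-1})$ is represented by the diffeomorphisms that fix a smaller concentric ball and act on the angle alone in an outer collar.

For every $d\geq4$, this factor has a nonzero homotopy group in some degree $j\geq1$. For $d=4$, Hatcher's theorem \cite{Ha} identifies $\mathcal C(\B^3)$, up to homotopy, with the group of diffeomorphisms of $\B^4$ that fix the boundary. Watanabe \cite{Wa} proved that this group has nonzero rational homotopy groups. For $d\geq5$, Botvinnik and Watanabe \cite{BW} proved the same for $\mathcal C(\B^{d-1})$. Finally, by smooth approximation, the inclusion of the smooth diffeomorphisms of $\B^d$ into the $C^1$ diffeomorphisms is a weak homotopy equivalence. Together these facts give the family $b_z$ used in Section IV.

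\end{document}
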